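# Beyond Known Constraints: The Price of an Unknown Reach in Restricted General Lotto Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the restricted General Lotto game of Paarporn and Marden, budgets hold in expectation and an attacker may allocate to at most $K$ contests. We ask what the defender loses by not knowing $K$ or the attacker's budget. The price is the least factor by which a single defense can approximate the informed security loss against every possible attacker. For arbitrary contest values and the class of all attackers no richer than the defender, we determine this price and an optimal defense exactly. Against unrestricted attackers of this class the price would be one. With restrictions, its worst case over $n$ contests is
$$\frac{\ln n}{\ln\ln n+\ln\ln\ln n+2+\ln 2+o(1)} .$$
The same worst case arises when the budget is known and the defender only knows that $K\le n$. For each fixed budget ratio, there are instances in which the best guarantee against an unknown $K$ is arbitrarily close to that of not defending at all.

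## I. Introduction

A defender of infrastructure or of a computer network must prepare for narrow attacks on a few valuable targets and for broad attacks on many minor ones. Which threat is real depends on the number of operations that the adversary can run at once. We call this number its *reach*. The defender rarely observes it.

General Lotto games are a standard model of such competition [2], [3]. Their classic solution is very robust: one strategy of the richer player is optimal against every poorer opponent. Paarporn and Marden [1] recently restricted one player to a single contest, or to $K$ contests, and studied how much the other player gains. Their defender knows the restriction and tailors its strategy to it. This suggests a question: *can a defender exploit its opponent's restriction without knowing what the restriction is?*

Earlier work treats other forms of uncertainty. The closest is [4], which solves an unrestricted Lotto game in which one budget has a known two-point prior. In security games with all-or-nothing attacks, several simultaneous attacks are studied in [5] and interval uncertainty in [6]. Our criterion uses no prior. It follows simultaneous optimization, where one solution must approximate a family of objectives such as all sums of the $k$ largest costs [7]. To our knowledge, it has not been studied for restricted Lotto games.

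We make three contributions. Theorem 2 gives the exact price and an optimal defense, for all contest values, against attackers no richer than the defender. Theorem 3 determines the worst-case price up to a vanishing term in its denominator. The price is unbounded but grows very slowly, whereas the classic strategy can lose a factor of order $\sqrt n$ on $n$ contests. Theorem 4 gives the exact worst case when the budget ratio is fixed and known.

## II. Problem formulation

### A. Classic General Lotto games

A defender $\mathcal X$ and an attacker $\mathcal Y$ compete over $C$ contests with values $v_1\ge\dots\ge v_C>0$ and total value $W$. Given allocations $\boldsymbol x,\boldsymbol y\in\mathbb R^C_{\ge0}$, the attacker gains, and the defender loses,
$$\pi_{\mathcal Y}(\boldsymbol x,\boldsymbol y)=\sum_c v_c\,\mathbb 1\{y_c>x_c\}.$$
Let $\mathbb F(Y)$ be the set of distributions on $\mathbb R_{\ge0}^C$ with expected total allocation at most $Y$. We measure resources in units of the defender's budget. Thus $\mathcal X$ chooses from $\mathbb F(1)$ and $\mathcal Y$ chooses from $\mathbb F(Y)$.

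**Theorem 1** (see [2], [3]). *Both players have optimal strategies, and the attacker's equilibrium payoff is $\ell(Y)W$, where $\ell(Y)=Y/2$ for $Y\le1$ and $\ell(Y)=1-1/(2Y)$ for $Y>1$. Drawing each $x_c$ uniformly from $[0,2v_c/W]$ is optimal for every $Y\le 1$.*

We call this last strategy the *classic defense*.

### B. Restricted games with an unknown opponent

An attacker of *type* $(K,Y)$, with $1\le K\le C$ and $Y>0$, chooses from $\mathbb F^K(Y)$. This is the set of members of $\mathbb F(Y)$ that almost surely have at most $K$ positive coordinates. When the type is known, this is the game $\mathrm{RL}^K(1,Y;\boldsymbol v)$ of [1]. The loss of a defense $F$ and the informed security loss are
$$A_K(F,Y):=\sup_{G\in\mathbb F^K(Y)}\pi_{\mathcal Y}(F,G),\qquad V_K(Y):=\inf_{F\in\mathbb F(1)}A_K(F,Y).$$

**Definition 1.** The *ratio* of $F$ on a nonempty set $\mathcal T$ of types is $\sup_{(K,Y)\in\mathcal T}A_K(F,Y)/V_K(Y)$. The *price* $\rho(\mathcal T;\boldsymbol v)$ is the infimum of this ratio over $F\in\mathbb F(1)$. We write $\rho^*(\boldsymbol v)$ for the price of $\{1,\dots,C\}\times(0,1]$.

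An attacker can always play the classic game on the top $K$ contests. Hence every defense, including the zero allocation, satisfies
$$A_K(F,Y)\le v_1+\dots+v_K\le V_K(Y)/\ell(Y).\tag{1}$$
In particular, types with $Y>1$ never produce a ratio above $2$. This is why $\rho^*$ is our main object.

## III. Results

### A. Main theoretical results

For $t,y\ge0$, define
$$N(t):=\sum_c\Big(1-\frac t{v_c}\Big)_+,\qquad Q(t):=\sum_c v_c\Big(1-\frac t{v_c}\Big)_+^2,\qquad g(y):=\min_{t\ge0}\Big\{t+\frac y2Q(t)\Big\}.$$
The function $g$ is continuous, concave and nondecreasing, with $g(0)=0$ and $g(y)>0$ for $y>0$. Lemma 2 shows that on $(0,1]$ it is the attacker's value in the single-contest game. For $\sigma\in[0,g(1)]$, put
$$g_\sigma(y):=\begin{cases}\min\{g(y),\ g(1)+\sigma(y-1)\},&y\le1,\\ g(1)+\sigma(y-1),&y>1.\end{cases}$$
Finally, let
$$B(R):=\int_0^1N(Rg(y))\,dy .$$
This function decreases continuously and strictly from $C$ to $0$. For $C\ge2$, let $R_0$ be the root of $B(R)=1$.

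**Theorem 2.** *Consider any values $\boldsymbol v$ with $C\ge2$.*

*1) (Exact price) It holds that*
$$\rho^*(\boldsymbol v)=\min\Big\{R>0:\ \int_0^\infty N(Rg_\sigma(y))\,dy\le1\ \text{ for some }\sigma\in[0,g(1)]\Big\}.\tag{2}$$
*For a minimizing pair $(R,\sigma)$, the marginal CDFs $\min\{1,Rg_\sigma(y)/v_c\}$ give an optimal defense. The set $\{1\}\times(0,1]$ of single-contest attackers has the same price.*

*2) (Simplified form) It holds that $R_0\le\rho^*\le\max\{R_0,2\}$. If $R_0g(1)\ge v_1$, then $\rho^*=R_0$, and the optimal marginals are uniquely given by*
$$F_c(y)=\min\{1,\ R_0\,g(y)/v_c\}.\tag{3}$$
*If $R_0\ge2$, this condition holds, and (3) remains optimal with ratio $R_0$ when all budgets $Y>0$ are possible.*

**Theorem 3.** *Consider the supremum of the price in each of three settings.*

*(a) (Bounded number of contests) All $\boldsymbol v$ with $C\le n$, and all sets $\mathcal T$.*

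*(b) (Only the reach is unknown) All $\boldsymbol v$ with $C\ge n$, all $Y>0$, and $\mathcal T=\{1,\dots,n\}\times\{Y\}$.*

*(c) (Only the budget is unknown) All $\boldsymbol v$, all $Y>0$, and $\mathcal T=\{1\}\times[Y,nY]$.*

*As $n\to\infty$, each supremum is*
$$\frac{\ln n}{\ln\ln n+\ln\ln\ln n+2+\ln 2+o(1)}.\tag{4}$$
*So is the supremum of $\rho^*(\boldsymbol v)$ over $C\le n$. The upper bound holds, for any number of contests, whenever $Y/K$ varies over $\mathcal T$ by a factor of at most $n$.*

**Theorem 4.** *For every fixed $Y>0$,*
$$\sup_{C,\boldsymbol v}\ \rho(\{1,\dots,C\}\times\{Y\};\boldsymbol v)=1/\ell(Y).$$

We add three remarks. First, (3) says that the CDF of the defense on each contest is a rescaled and truncated copy of the value function of the single-contest game. The idea of making a ratio constraint tight at every level is familiar from online search [8]. What is specific here is that one such profile serves all reaches at once.

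Second, by (1), the ratio in Theorem 4 is also guaranteed by allocating nothing. In the worst case, the defender's entire budget does not improve its ratio.

Third, we cannot use the bounds of [1] as our benchmark, because the lower bound in its main theorem fails as stated. For $\boldsymbol v=(0.9,0.1)$ and $Y=1/2$, the choice $\boldsymbol\alpha=(1,0)$ there would give $V_1(Y)\le0.225$. Lemma 2 gives $V_1(Y)=0.25$. The proof in [1] takes the attacker's expected spending, conditional on each target, to be $Y$. The budget constraint only limits the average over targets.

### B. Examples

*Equal values.* Let $v_c=1$ and $C\ge4$. Then $g(y)=\ell(Cy)$, and $B(R)=1$ becomes $\frac R4+\frac R2\ln\frac R{2R-2}=1$. Its root satisfies $R_0g(1)\ge1$, so $\rho^*=R_0\approx1.178$.

*Ignoring the restriction.* Take one contest of value $1$ and $m^2$ contests of value $1/m$. Against the classic defense, the type $(1,2/(m+1))$ wins the first contest surely. Taking $t=1/m$ in $g$ shows that the informed loss is below $2/m$. The classic defense therefore has ratio above $\sqrt{C-1}/2$.

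*Power laws.* The price also diverges for smooth value profiles. The next result is proved in Appendix B.

**Proposition 1.** *Let $v_c=c^{-\alpha}$ with $\alpha>0$ fixed, and let $C\to\infty$. Then $\rho^*\sim(1-\alpha)(\ln C)^\alpha$ if $\alpha<1$, and $\rho^*\sim\ln\ln C$ if $\alpha=1$. If $\alpha>1$, then $\rho^*$ stays bounded.*

## IV. Establishing the optimal defense

### A. The informed benchmark

All of the defenses that we construct in this section have the following form.

**Definition 2.** A *profile* is a continuous, concave, nondecreasing function $h:[0,\infty)\to[0,\infty)$ with $\int_0^\infty N(h(y))\,dy\le1$. The defense $F^h$ has independent coordinates with CDFs $\min\{1,h(y)/v_c\}$.

**Lemma 1.** *For every profile $h$, we have $F^h\in\mathbb F(1)$ and $A_K(F^h,Y)\le Kh(Y/K)$ for all types.*

*Proof.* Finiteness of the integral forces each CDF to tend to one, and the integral is the sum of their means. Given an attack $\boldsymbol y$, enlarge its support to a set $S$ of exactly $K$ contests. Its gain is at most $\sum_{c\in S}h(y_c)\le Kh(\sum_cy_c/K)$. Now take expectations, and use Jensen's inequality and monotonicity. ∎

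For $z>0$, let $\tau(z)$ be the least $t\ge0$ with $zN(t)\le1$. Then $\tau$ is nondecreasing, $\tau(z)<v_1$, and $zN(\tau(z))=1$ whenever $\tau(z)>0$. Since $Q'=-2N$, the minimum defining $g(z)$ is attained at $\tau(z)$. The next lemma uses uniform distributions with an atom at zero, as do [1]–[3].

**Lemma 2.** *For every type, $V_K(Y)\le Kg(Y/K)$. Equality holds if $Y\le1$.*

*Proof.* Put $t=\tau(Y/K)$. Since $\int_t^\infty N=Q(t)/2$, the function $h(y)=t+yQ(t)/2$ is a profile. Lemma 1 gives the inequality.

Now let $Y\le1$ and $p_c=Y(1-t/v_c)_+$. The vector $\boldsymbol p$ lies in the polytope $\{\boldsymbol p\in[0,1]^C:\sum_c p_c\le K\}$, whose vertices are integral. So there is a random set $S$ with $|S|\le K$ and $\Pr(c\in S)=p_c$. On each $c\in S$, allocate uniformly from $[0,2(v_c-t)/Q(t)]$. The expected spending is $Y$. Against any defense, the gain is at least
$$\sum_{c:\,v_c>t}v_cp_c\Big(1-\frac{Q(t)\,\mathbb E x_c}{2(v_c-t)}\Big)\ge Y\sum_c(v_c-t)_+-\frac Y2Q(t).$$
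We have $\sum_c(v_c-t)_+=Q(t)+tN(t)$ and $tYN(t)=Kt$. The right side is therefore $Kt+YQ(t)/2=Kg(Y/K)$. ∎

### B. Proof of Theorem 2

*Part 1.* The function $g_\sigma$ is nonnegative, continuous and nondecreasing. It is concave on $[0,1]$, lies below the line $g(1)+\sigma(y-1)$ there, and follows that line from $y=1$ on. It is therefore concave. If $(R,\sigma)$ is feasible in (2), then $h=Rg_\sigma$ is a profile. For $Y\le1$, Lemmas 1 and 2 give
$$A_K(F^h,Y)\le RKg(Y/K)=RV_K(Y).$$

Conversely, suppose that $F$ has ratio at most $R$ on $\{1\}\times(0,1]$. The function $H(Y):=A_1(F,Y)$ is nonnegative and nondecreasing. It is concave, since attacks can be mixed, and hence continuous on $(0,\infty)$. Sending slightly more than $y$ to contest $c$ shows that
$$v_cF_c(y)\le H(y)\quad(y>0).\tag{5}$$
By Lemma 2, $H\le Rg$ on $(0,1]$. Let $\mu$ be a supergradient of $H$ at $1$. Then $0\le\mu\le H(1)\le Rg(1)$. With $\sigma=\mu/R$, we have $H(y)\le R\,(g(1)+\sigma(y-1))$ for all $y>0$. Thus $H\le Rg_\sigma$, and
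$$1\ge\sum_c\int_0^\infty(1-F_c(y))\,dy\ge\int_0^\infty N(Rg_\sigma(y))\,dy .$$
Both prices therefore equal the infimum in (2). It is attained, by compactness of $[0,g(1)]$ and Fatou's lemma.

*Part 2.* By (5), a defense with ratio at most $R$ satisfies $F_c\le\min\{1,Rg/v_c\}$ on $(0,1]$. It spends at least $B(R)$, so $R\ge R_0$.

If $R\ge R_0$ and $Rg(1)\ge v_1$, then $N(Rg(y))=0$ for $y\ge1$. In that case $Rg$ is a profile, and $\rho^*\le R$. By (1), $g(1)=V_1(1)\ge v_1/2$, so $Rg(1)\ge v_1$ holds for all $R\ge2$. This proves the claims about $\rho^*$.

At $R=R_0$, the budget forces $F_c=\min\{1,R_0g/v_c\}$ almost everywhere on $(0,1)$. If $R_0g(1)\ge v_1$, right-continuity and monotonicity then give (3) everywhere. The claim about $Y>1$ follows from (1). ∎

## V. Establishing the upper and lower bounds

For large $R$, write
$$L:=\ln R,\qquad \Lambda(R):=L+2\ln L+2+\ln2 .$$

### A. Establishing the lower bound

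Our instances consist of *tiers* of equally valued contests. Suppose a tier has $m$ contests of value $w$, and $F$ spends $\xi$ on it in expectation. An attacker with $K\le m$ can choose $K$ of these contests uniformly at random and allocate uniformly from $[0,2Y/K]$ to each. This gives
$$A_K(F,Y)\ge Kw\Big(1-\frac{K\xi}{2mY}\Big).\tag{6}$$

**Lemma 3.** *Fix $\varepsilon>0$. If $R$ is large enough and $\ln n\ge R(\Lambda(R)+\varepsilon)$, then there is an instance with $n$ contests in which both $\{1,\dots,n\}\times\{1/R\}$ and $\{1\}\times[1/(Rn),1/R]$ have price at least $R$.*

*Proof.* Let $b=\lceil2RL^2\rceil$ and $J=\lfloor R(L-1)/(L-3)\rfloor+1$. Then
$$J\ln b=R\big(1+2/L+O(L^{-2})\big)\big(L+2\ln L+\ln2+o(1)\big)=R(\Lambda(R)+o(1)),$$
so $b^J\le n$. For $j=1,\dots,J$, let tier $j$ have $m_j=b^{j-1}$ contests of value $w_j=(2RL)^{1-j}$. Add contests of value $w_{J+1}=(2RL)^{-J}$ until there are $n$.

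The tier totals grow by a factor of at least $L$. Hence $Q(w_{j+1})\le m_jw_jL/(L-1)$. For $z_j=1/(Rm_j)$, we obtain
$$Rg(z_j)\le Rw_{j+1}+\frac{Q(w_{j+1})}{2m_j}\le w_j\Big(\frac12+\frac1{L-1}\Big).$$

The first set of types contains $(m_j,1/R)$, and the second contains $(1,z_j)$. Both of these types have $K\le m_j$ and $Y/K=z_j$. Suppose $F$ has ratio at most $R$ on either set and spends $\xi_j$ on tier $j$. By (6) and Lemma 2,
$$1-\frac{R\xi_j}2\le\frac12+\frac1{L-1},\qquad\text{that is,}\qquad \xi_j\ge\frac{L-3}{R(L-1)} .$$
Summing over the $J$ tiers exceeds the defender's budget. ∎

*Proof of Theorem 4.* The upper bound is (1). For the lower bound, take $J\ge2$ tiers, where tier $j$ has $J^{2(j-1)}$ contests of value $J^{1-j}$. Any defense spends at most $1/J$ on some tier $j$. Let $K$ be the size of that tier. By (6),
$$A_K(F,Y)\ge J^{j-1}\Big(1-\frac1{2JY}\Big).$$
An informed defender can play optimally in the classic game on the first $j$ tiers and abandon the others. Thus
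$$V_K(Y)\le J^{j-1}\Big(\frac{J}{J-1}\,\ell(Y)+\frac1J\Big).$$
The quotient of these bounds does not depend on $j$, and it tends to $1/\ell(Y)$ as $J\to\infty$. ∎

### B. Establishing the upper bound

The cost of defending a contest of value $v\le v_1$ will be controlled by
$$\eta(v):=\int_0^1\max_{0\le\theta\le s}\frac{2(s-\theta)}{Q(\theta v/R)}\,ds .$$
The next lemma is the main estimate. It is proved in Appendix A.

**Lemma 4.** *Fix $\varepsilon>0$. For all $R$ above a threshold depending only on $\varepsilon$, all $\boldsymbol v$, and all $1\le i\le j\le C$,*
$$\sum_{c=i}^jv_c\,\eta(v_c)\le2+\frac{\ln(j/i)}{\Lambda(R)-\varepsilon}.$$

**Lemma 5.** *Fix $\varepsilon>0$. Suppose that $C\le n$, or that $Y/K$ varies over $\mathcal T$ by a factor of at most $n$. If $R$ is large enough and $\ln(2n)\le(R-10)(\Lambda(R)-\varepsilon)$, then $\rho(\mathcal T;\boldsymbol v)\le R$.*

*Proof.* Take $R\ge4$. By (1), we may discard the types with $Y>1$. There is a $z_0>0$ such that every remaining type satisfies
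$$t_0:=\tau(z_0)\le\tau(Y/K)\le\tau(nz_0)=:t_1 .$$
If $C\le n$, take $z_0=1/n$, which gives $t_0=0$. Otherwise take $z_0=\inf Y/K$. Define
$$h(y):=R\min_{t_0\le t\le t_1}\{t+yQ(t)/2\}.$$
Then $Kh(Y/K)=RV_K(Y)$ for every remaining type. By Lemma 1, it suffices to check that $h$ respects the budget.

Let $X_c$ be the mean of the CDF $\min\{1,h/v_c\}$. Integrating its quantile function gives
$$RX_c=v_c\int_0^1\max_{t_0\le t\le t_1}\frac{2(s-Rt/v_c)_+}{Q(t)}\,ds .$$
In particular, $RX_c\le v_c\eta(v_c)$ and $RX_c\le v_c/Q(\min\{t_1,v_c/R\})$. We cover the contests by four groups.

- If $v_c\le Rt_0$, then $X_c=0$.
- The contests with $v_c>2t_1$ have total value at most $4Q(t_1)$. They contribute at most $4$ to $R\sum_c X_c$.
- The contests with $t_1<v_c\le2t_1$ have total value at most $4Q(t_1/2)$ and satisfy $v_c/R\le t_1/2$. They also contribute at most $4$.
- The contests with $Rt_0<v_c\le t_1$, if any, have consecutive indices $i,\dots,j$. Here $t_1>0$, so $i\ge N(t_1)=1/(nz_0)$. Also $j/2\le N(t_0)\le1/z_0$. Hence $j/i\le2n$.

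Applying Lemma 4 to the last group gives $R\sum_cX_c\le10+\ln(2n)/(\Lambda(R)-\varepsilon)\le R$. ∎

*Proof of Theorem 3.* Fix $\beta\ne0$ and set
$$R=\frac{\ln n}{\ln\ln n+\ln\ln\ln n+2+\ln2+\beta}.$$
Then $L+2\ln L=\ln\ln n+\ln\ln\ln n+o(1)$, so $\ln n=R(\Lambda(R)+\beta+o(1))$. Take $\varepsilon=|\beta|/2$ and $n$ large. If $\beta>0$, Lemma 3 shows that each supremum is at least $R$. If $\beta<0$, Lemma 5 shows that each is at most $R$. Since $|\beta|$ can be arbitrarily small, (4) follows. ∎

## VI. Conclusion and Future Work

The richer player's classic strategy needs no information about its opponent. Exploiting a restriction on that opponent does require information, and no constant factor covers the cost of lacking it. We found the best uninformed defense against attackers no richer than the defender, together with the sharp worst-case growth of its price.

When the budget is known and only the reach is not, our results give worst cases over $\boldsymbol v$ but not a formula for each instance. Finding such a formula remains open, as does the same question when budgets must hold almost surely.

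## References

[1] K. Paarporn and J. R. Marden, "Beyond arbitrary allocations: Security values in constrained General Lotto games," arXiv:2604.06329, 2026.

[2] S. Hart, "Discrete Colonel Blotto and General Lotto games," *International Journal of Game Theory*, vol. 36, pp. 441–460, 2008.

[3] D. Kovenock and B. Roberson, "Generalizations of the General Lotto and Colonel Blotto games," *Economic Theory*, vol. 71, pp. 997–1032, 2021.

[4] K. Paarporn, R. Chandan, M. Alizadeh, and J. R. Marden, "A General Lotto game with asymmetric budget uncertainty," arXiv:2106.12133, 2021.

[5] D. Korzhyk, V. Conitzer, and R. Parr, "Security games with multiple attacker resources," in *Proc. IJCAI*, 2011.

[6] C. Kiekintveld, T. Islam, and V. Kreinovich, "Security games with interval uncertainty," in *Proc. AAMAS*, 2013.

[7] A. Goel and A. Meyerson, "Simultaneous optimization via approximate majorization for concave profits or convex costs," *Algorithmica*, vol. 44, 2006.

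[8] R. El-Yaniv, A. Fiat, R. M. Karp, and G. Turpin, "Optimal search and one-way trading online algorithms," *Algorithmica*, vol. 30, 2001.

## Appendix

### A. Proof of Lemma 4

Fix $\varepsilon\in(0,1/2)$. It suffices to prove the bound with $7\varepsilon$ in place of $\varepsilon$. Define
$$M(t):=\sum_{c:\,v_c\ge t}v_c,\qquad P:=L+\ln\big(2e(1-\varepsilon)L\big).$$
We first bound $\eta$ by an average of $1/M$ over a window of logarithmic length $P$. We then sum over the windows. Throughout, "large" depends only on $\varepsilon$.

**Lemma A.1.** *For large $R$ and every $v\in(0,v_1]$,*
$$\eta(v)\le\frac{1}{P-4\varepsilon}\int_{ve^{-P}}^{v}\frac{dt}{tM(t)} .$$

*Proof.* Put $m(u)=M(ve^{-u})$, which is nondecreasing and positive for $u\ge0$. The integral above is $I=\int_0^Pdu/m(u)$. Let
$$q=Q(v/R),\qquad\gamma=(1-e^{-\varepsilon})^2,\qquad\delta=L^{-1/2}.$$
Let $u_0$ be the smaller of $P$ and $\inf\{u\ge L:m(u)>(1+\delta)q\}$, with $\inf\emptyset=\infty$.

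*Step 1: a lower bound on $I$.* For large $L$ and all $\xi>0$,
$$(\min\{\xi,L\}-\varepsilon)_+\le L(1-e^{-\xi})^2 .$$
Indeed, the left side vanishes for $\xi\le\varepsilon$. For $\varepsilon<\xi\le\sqrt L$, the right side is at least $L\gamma\ge\sqrt L$. For $\xi>\sqrt L$, it is at least $L-2Le^{-\sqrt L}\ge L-\varepsilon$.

Apply this with $\xi_c=\ln(Rv_c/v)$ to obtain
$$\int_0^{L-\varepsilon}m(u)\,du=\sum_cv_c(\min\{\xi_c,L\}-\varepsilon)_+\le Lq .$$
The Cauchy–Schwarz inequality gives $\int_0^{L-\varepsilon}du/m(u)\ge(L-2\varepsilon)/q$. On $[L,u_0)$ we have $m\le(1+\delta)q$. Since $\delta(P-L)\le\varepsilon$ for large $L$, it follows that
$$qI\ge u_0-3\varepsilon.\tag{7}$$
Because $Q$ is nonincreasing, $q\eta(v)\le1$. So (7) proves the lemma when $u_0\ge P-\varepsilon$. From now on, assume $u_1:=u_0+\varepsilon<P$.

*Step 2: an upper bound on $\eta$.* For $r\in[0,1]$,
$$(1-e^{-\varepsilon}r)^2\ge(1-\gamma)(1-r)^2+\gamma,$$
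because the difference is concave in $r$ and vanishes at both endpoints. Put $r=t/v_c$, multiply by $v_c$, and sum over the contests with $v_c\ge t$. This gives
$$Q(e^{-\varepsilon}t)\ge(1-\gamma)Q(t)+\gamma M(t).$$
Take $t=ve^{-u}$ and let $u\downarrow u_0$. By continuity of $Q$, we get $Q(ve^{-u_1})\ge(1+\gamma\delta)q$.

Set $\theta_1=e^{L-u_1}$ and $d=\gamma\delta/(1+\gamma\delta)$. For $0\le\theta\le s\le1$, the quantity $q(s-\theta)/Q(\theta v/R)$ is at most $s-\theta_1$ if $\theta\ge\theta_1$. It is at most $(1-d)s$ if $\theta\le\theta_1$. Therefore
$$q\eta(v)\le1-\lambda(\theta_1),\qquad\text{where }\ \lambda(\theta):=2\int_0^1\min\{\theta,\,s\,d\}\,\mathrm ds.\tag{8}$$

*Step 3: comparison.* We claim that $\lambda(\theta_1)\ge(P-u_1)/L$. Note that $\lambda$ is nondecreasing, and that $\lambda(\theta)=2\theta-\theta^2/d$ for $\theta\le d$.

If $\theta_1\le2\varepsilon d$, then the inequality $x\ge\ln(ex)$ gives
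$$L\lambda(\theta_1)\ge2(1-\varepsilon)L\theta_1\ge\ln\big(2e(1-\varepsilon)L\theta_1\big)=P-u_1 .$$
Otherwise $\lambda(\theta_1)\ge4\varepsilon(1-\varepsilon)d$, which has order $L^{-1/2}$. For large $L$, this exceeds $(P-L)/L=O(\ln L/L)$. The claim follows.

Since $P-4\varepsilon\ge L$, (7) and (8) now yield
$$q\eta(v)\le1-\frac{P-u_1}{P-4\varepsilon}=\frac{u_0-3\varepsilon}{P-4\varepsilon}\le\frac{qI}{P-4\varepsilon}.\qquad∎$$

*Proof of Lemma 4.* Deleting the contests after $j$ can only decrease $Q$ and increase $\eta$. We may therefore assume $C=j$. Put $r(t)=M(te^P)/M(t)$. Summing Lemma A.1 gives
$$(P-4\varepsilon)\sum_{c=i}^jv_c\eta(v_c)\le\int_0^{v_i}(1-r(t))\,\frac{dt}t.\tag{9}$$

Let $t_-=We^{-P}/j$ and $t_+=v_ie^{-P}$. We have $1-r(t)\le1-M(te^P)/W\le jte^P/W$, so the range $t\le t_-$ contributes at most $1$ to (9). The range $t_+\le t\le v_i$ contributes at most $P$. If $t_-\ge t_+$, nothing else remains.

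Otherwise, let $a>1$ solve $a=P+1+\ln a$. The inequality $\ln(ar)\le ar-1$ rearranges to
$$1-r\le\frac{P+\ln(1/r)}a .$$
The integral of $\ln(1/r)$ telescopes:
$$\int_{t_-}^{t_+}\ln\frac1{r(t)}\,\frac{dt}t=\int_{t_-}^{t_-e^P}\ln M(t)\,\frac{dt}t-\int_{t_+}^{v_i}\ln M(t)\,\frac{dt}t\le P\ln\frac W{M(v_i)} .$$
Since $M(v_i)\ge iv_i$, the range $[t_-,t_+]$ contributes at most
$$\frac Pa\Big(\ln\frac{jv_i}W+\ln\frac W{M(v_i)}\Big)\le\frac Pa\ln\frac ji .$$

For large $R$, we have $(1+P)/(P-4\varepsilon)\le2$ and $L\le a\le5P/4$. Hence
$$\frac{a(P-4\varepsilon)}P\ge a-5\varepsilon\ge P+1+\ln L-5\varepsilon\ge\Lambda(R)-7\varepsilon .$$
Dividing (9) by $P-4\varepsilon$ completes the proof. ∎

### B. Proof of Proposition 1

By Theorem 1 and (1), the classic defense has ratio at most $W/v_1$ against types with $Y\le1$. This is bounded when $\alpha>1$.

Let $\alpha\le1$ and $\kappa=\alpha/(1+\alpha)$. Write $N_\infty,Q_\infty,g_\infty$ for the functions associated with the infinite sequence $(c^{-\alpha})_{c\ge1}$. Comparison with integrals gives $N_\infty(t)\le\kappa t^{-1/\alpha}$, with asymptotic equality as $t\to0$. It also gives
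$$Q_\infty(t)\sim\frac{2\alpha^2}{1-\alpha^2}\,t^{1-1/\alpha}\quad(\alpha<1),\qquad Q_\infty(t)\sim\ln\frac1t\quad(\alpha=1).$$
The minimizer defining $g_\infty(y)$ solves $yN_\infty(t)=1$. Hence, as $y\to0$,
$$g_\infty(y)\sim\frac{(\kappa y)^\alpha}{1-\alpha}\quad(\alpha<1),\qquad g_\infty(y)\sim\frac y2\ln\frac1y\quad(\alpha=1).$$

We estimate $B(R)$ uniformly for $2\le R\le\ln C$. Put $y_0=1/N(v_C)\sim1/(\kappa C)$ and $y_1=(\ln C)^{-2/\alpha}$.

On $[0,y_0]$, concavity gives $g(y)\ge(y/y_0)\,g(1/C)=yW/(2Cy_0)$. Since $\int_0^\infty N=W/2$, this range contributes at most $Cy_0/R=O(1/R)$.

For $y\ge y_0$ we have $g(y)\ge\tau(y)\ge v_C$, so the integrand equals $N_\infty(Rg_\infty(y))$. On $[y_0,y_1]$ its argument tends to zero uniformly. The integrand there is $1+o(1)$ times
$$\Big(\frac{1-\alpha}R\Big)^{1/\alpha}\frac1y\quad(\alpha<1),\qquad\frac1{Ry\ln(e/y)}\quad(\alpha=1).$$
On $[y_1,1]$ it is at most a constant times the same expression, so this range contributes a lower-order term. Therefore
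$$B(R)=O(1/R)+(1+o(1))\cdot\begin{cases}\big((1-\alpha)/R\big)^{1/\alpha}\ln C,&\alpha<1,\\ (\ln\ln C)/R,&\alpha=1.\end{cases}$$
Since $B$ is decreasing, its root $R_0$ has the stated asymptotics. In particular, $R_0\ge2$ for large $C$, and Theorem 2 gives $\rho^*=R_0$. ∎
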